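# Sharp Accuracy Limits for Lipschitz Generators of Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model for a random object in a metric space of negative type can be fitted in a Hilbert space where the metric becomes a squared distance. We study how closely an $L$-Lipschitz function of Euclidean noise can reproduce the embedded distribution. For every nonconstant object with a finite first moment, and uniform or Gaussian noise of any dimension, the $2$-Wasserstein error is at least of order $1/L$. For uniform noise of any fixed dimension, we determine the limit of $L$ times the optimal error. It is given by an explicit, possibly infinite, Sobolev energy minimized over exact object-valued generators. In the maximum mean discrepancy of a Gaussian kernel, we obtain sharp rates for objects on a segment with density bounded above and below: $L^{-3}$ with one uniform noise coordinate and $L^{-5}$ with two or more. As an application, we show that fast decay of the multidimensional scaling eigenvalues limits the smoothness of conditional generators.

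## 1 Introduction

Distributions, covariance matrices and other random objects are often analyzed through their pairwise distances. If the metric $d$ is of negative type, there is a map $\Phi$ into a Hilbert space with $d(s,t)=\|\Phi(s)-\Phi(t)\|^2$ (Lyons, 2013), and multidimensional scaling (MDS) estimates its leading coordinates. Zhang, Yang and Shao (2026), henceforth ZYS, fit neural generators to these coordinates in order to test conditional independence.

Their analysis bounds the Lipschitz constant of the generators, because this constant multiplies the error in the estimated inputs. Their bound does not depend on the network width, but it grows with the number of retained coordinates. One might hope that this growth comes from the network construction and disappears for simple distributions. We therefore ask:

> *How accurately can a generator with a given Lipschitz constant reproduce an embedded random object, and which property of the object determines the answer?*

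Lipschitz generators are known to fit separated modes and disconnected supports poorly (Tanielian et al., 2020; Salmona et al., 2022). The obstruction here comes from the triangle inequality, and it affects even a uniform distribution on a segment. Consider a path of $k$ equal steps through embedded objects from $\Phi(s)$ to $\Phi(t)$. The squared step lengths sum to at least $d(s,t)$, so the path has length at least $\{k\,d(s,t)\}^{1/2}$. A generator of bounded speed must therefore leave the set of embedded objects. We determine how far it must go.

We make three contributions.

**1. The exact Wasserstein trade-off.** We prove a lower bound of order $1/L$ that is free of the noise dimension (Theorem 1). For uniform noise, we then find the exact asymptotic constant for every complete separable space of negative type, every distribution with a finite first moment and every noise dimension (Theorem 2).

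**2. Sharp rates for mean embeddings.** For a Gaussian kernel and bounded objects in $\mathbb R^q$, we bound the maximum mean discrepancy (MMD) below by a power of $L$. On a segment, with density bounded above and below, the optimal exponent is $3$ for scalar uniform noise and $5$ in every higher noise dimension (Theorem 3).

**3. A conflict between eigenvalue decay and smoothness.** Under uniform noise, and for a response that is not a function of the conditioning variable, fast eigenvalue decay forces the compositional depth of the generator to grow (Corollary 1). This restricts the assumptions under which ZYS derive explicit rates.

**Relation to existing work.** The closest result we know is that of Stéphanovitch et al. (2024). For a finitely supported target and scalar noise, they express the optimal $1$-Wasserstein error through paths that minimize a sum of squared distances. Chu, Miller and Sheehy (2020) proved a related identity between such sums and lengths weighted by the distance to a point set. Theorem 2 treats the $2$-Wasserstein error for general embedded distributions and any noise dimension. The main device of Theorem 1, a nonconstant function whose gradient vanishes on a connected set, goes back to Whitney (1935). The proof of Theorem 2 uses difference quotients in the manner of Bourgain, Brezis and Mironescu (2001) and Ponce (2004). The test function in Theorem 3 adapts the double-well potential of Modica and Mortola (1977).

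Section 2 defines the errors and the energy, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm or the measure of a set, $\|\cdot\|$ for a Hilbert norm, and $Dg$ for the derivative of $g$. The distances $W_2$ and $\mathrm{MMD}$ between random elements refer to their laws. A prime on a random element denotes an independent copy. The positive constants $c$ and $C$ may vary between occurrences.

## 2 Hilbert Embeddings and Lipschitz Generators

### 2.1 Two measures of generator error

Throughout, $(\mathsf V,d)$ is a complete separable metric space, and $\Phi:\mathsf V\to\ell^2$ satisfies $d(s,t)=\|\Phi(s)-\Phi(t)\|^2$. The random object $V$ has $\mathbb E\,d(t_0,V)<\infty$ for some $t_0$. Unless stated otherwise, the noise $U$ is uniform on $Q=[0,1]^m$. Using another cube only rescales $L$.

Let $\psi$ be the feature map of the kernel $\exp(-\|a-b\|^2)$, so that $\mathrm{MMD}(X,Y)=\|\mathbb E\psi(X)-\mathbb E\psi(Y)\|$. Other fixed bandwidths correspond to rescaling $d$. Define
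$$
w_m(L)=\inf_g W_2\{g(U),\Phi(V)\},\qquad 
\Delta_m(L)=\inf_g \mathrm{MMD}\{g(U),\Phi(V)\},
$$
where $g$ ranges over the $L$-Lipschitz maps from $Q$ to $\ell^2$.

These infima also describe neural generators. ReLU networks whose weight matrices have operator norm at most one are dense, uniformly on compact sets, in the $1$-Lipschitz maps between Euclidean spaces (Goujon, 2026; Murari, Furuya and Schönlieb, 2026). Hence both infima are unchanged if $g$ ranges over networks of arbitrary size and output dimension whose operator norms have product at most $L$. This product is the quantity constrained by ZYS.

### 2.2 Object-valued generators and their energy

Following Hajłasz (1996), call a Borel map $h:Q\to\mathsf V$ a *Sobolev map* if there is a nonnegative $\Gamma\in L^2(Q)$ such that
$$
d\{h(u),h(v)\}\le |u-v|\{\Gamma(u)+\Gamma(v)\} \tag{1}
$$
for all $u,v$ outside a null set. Discarding that set, $h$ is Lipschitz on each set $\{\Gamma\le\lambda\}$. By the metric differentiation theorem of Kirchheim (1994), almost every $u$ in this set has a seminorm $N_u$ on $\mathbb R^m$ with
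$$
d\{h(v),h(\tilde v)\}=N_u(v-\tilde v)+o(|v-u|+|\tilde v-u|) \tag{2}
$$
as $v,\tilde v\to u$ within the set. The map $u\mapsto N_u$ is measurable. At density points, $N_u$ does not depend on $\lambda$, and it is of negative type because it is a limit of rescalings of $d$.

For a seminorm $N$ and a standard Gaussian vector $G$ in $\mathbb R^m$, put
$$
[N]=\sqrt{\pi/2}\ \max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\mathbb E\,N(\Sigma^{1/2}G).
$$
Rank-one matrices and Jensen's inequality show that $[N]$ lies between $\max_{|z|=1}N(z)$ and $\sqrt{\pi/2}$ times this maximum. Finally, define
$$
\mathcal I_m(V)=\inf\Big\{\Big(\int_Q[N_u]^2\,du\Big)^{1/2}:\ h\text{ is a Sobolev map and }h(U)\stackrel d=V\Big\},
$$
with $\inf\emptyset=\infty$.

## 3 Lower Bounds and Optimal Rates

### 3.1 A lower bound for every noise dimension

Let $s(V)=\sup_\varphi\min_{t\in\mathbb R}\mathbb E|\varphi(V)-t|$, where $\varphi$ ranges over the $1$-Lipschitz functions on $(\mathsf V,d)$. This quantity is positive unless $V$ is constant.

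**Theorem 1.**

*(i) Let $g:Q\to\ell^2$ be Lipschitz, $\varepsilon=W_2\{g(U),\Phi(V)\}$ and $\Lambda^2=\mathbb E\|Dg(U)\|_{\rm op}^2$. Then*
$$
s(V)\le 2\Lambda\varepsilon+2\varepsilon^2 .
$$
*For standard Gaussian noise, the same holds with $\sqrt{2\pi}\,\Lambda$ in place of $\Lambda$.*

*(ii) If $V\stackrel d=h(U)$ for a $\lambda$-Lipschitz map $h:Q\to\mathsf V$, then $w_m(L)\le\lambda/(\sqrt8\,L)$ for all $L>0$.*

In particular, no nonconstant embedded object is a Lipschitz image of uniform or Gaussian noise. Part (i) involves only the mean squared derivative, so it also applies to generators trained with a gradient penalty.

### 3.2 The exact asymptotic constant

The next theorem closes the gap between the two parts of Theorem 1 and needs no regularity assumption.

**Theorem 2.** *In the setting of Section 2.1, for every $m\ge1$,*
$$
\lim_{L\to\infty}L\,w_m(L)=\tfrac14\,\mathcal I_m(V)\in[0,\infty].
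$$
*In particular, $w_m(L)=O(1/L)$ if and only if $V$ has an exact Sobolev generator on $[0,1]^m$.*

The construction behind the upper bound averages $\Phi\circ h$ over a Laplace perturbation of the noise of size $L^{-2}$. The covariance of the perturbation is proportional to a matrix attaining $[N_u]$.

**Remark 1.** For $V$ uniform on the Euclidean cube $[0,1]^m$, the limit equals
$$
\tfrac14\{\pi/(2m)\}^{1/2}\,\mathbb E|G|,
$$
which is $1/4$ for $m=1$ and $\pi/(8\sqrt2)$ for $m=2$. Indeed, if $h$ preserves measure and is Lipschitz on $B$, then $|B|\le|h(B)|\le\int_B|\det Dh|$. So the singular values of $Dh$ have mean at least one almost everywhere, and convexity and symmetry give $\mathbb E|Dh\,G|\ge\mathbb E|G|$. Taking $\Sigma=I_m/m$ gives the lower bound. The identity map attains it, by concavity in $\Sigma$.

### 3.3 Error bounds for mean embeddings

Kernel tests use generators through their mean embeddings. This error is weaker than $W_2$, because local errors can cancel.

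**Theorem 3.** *Let $L\ge1$.*

*(i) Suppose that $V$ lies in a ball of radius $R$ in $\mathbb R^q$, with the Euclidean metric, and let $\sigma^2=\mathbb E|V-\mathbb EV|^2$. Then*
$$
\Delta_m(L)\ge c\,(\sigma/L)^{3q+2}
$$
*for every $m$, where $c$ depends only on $q$ and $R$. This also holds for standard Gaussian noise.*

*(ii) Suppose that $V$ is supported on a compact interval, on which its density is bounded away from zero and infinity. Then, for uniform noise,*
$$
\Delta_1(L)\asymp L^{-3},\qquad \Delta_m(L)\asymp L^{-5}\quad(m\ge2),
$$
*with constants depending only on the law of $V$.*

For measurable generators the noise dimension is irrelevant. Under the Lipschitz constraint in (ii), a second coordinate improves the exponent and further coordinates do not. The second coordinate allows three local moments to be matched, and a quartic polynomial detects the remaining error.

The theorem also applies to isometric copies of these spaces, such as location families under the $2$-Wasserstein distance. In the first simulation design of ZYS, $X$ given $Z$ is uniform on such a segment. Applying (i) conditionally, their mean embedding error satisfies $R_X^2\ge cL^{-10}$ for every fitted generator that is $L$-Lipschitz in uniform or Gaussian noise, whatever the sample size.

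**Remark 2.** In the setting of (ii), an $L$-Lipschitz generator that exactly reproduces a truncated MDS embedding has MMD at least $cL^{-2}$ from the full embedding (Appendix D.1). Truncation is therefore not rate optimal for this error.

### 3.4 Consequences for growing embedding dimensions

Let $Z$ be a conditioning variable with truncated embedding $W$. Let $\phi_p(V)$ consist of the first $p$ principal component scores of $\Phi(V)$. Their variances $\theta_1\ge\theta_2\ge\cdots$ are the MDS eigenvalues, and we put $\tau_p=\sum_{j>p}\theta_j$. An *oracle generator* satisfies $(g_0(W,U),W)\stackrel d=(\phi_p(V),W)$, with $U$ independent of $W$.

As in Definition 2 of ZYS, say that a function has *compositional depth* $\ell\ge1$ and smoothness $\beta$ if it is built from the input coordinates by $\ell$ layers of functions. Each of these has at most $t^*$ arguments and Hölder norm of order $\beta$ at most $L_0$, where $t^*$ and $L_0$ are fixed.

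**Corollary 1.** *Suppose that the noise is uniform and that $V$ is not almost surely a function of $Z$. There are $c,C,p_0$, independent of $m$ and of the dimension of $W$, such that the following hold for $p\ge p_0$.*

*(i) Every oracle generator that is Lipschitz in $u$ satisfies $\tau_p\,\mathbb E\|D_ug_0(W,U)\|_{\rm op}^2\ge c$.*

*(ii) If all coordinates of an oracle generator have compositional depth $\ell$ and a fixed smoothness $\beta>1$, then*
$$
C^{\ell}\,\tau_p\sum_{j\le p}\theta_j^{1-1/\beta}\ge1 .
$$
*Hence $\ell\gtrsim\log p$ if $\theta_j\asymp j^{-a}$ with $a>2\beta/(2\beta-1)$, and $\ell\gtrsim p$ if $\theta_j\asymp e^{-bj}$ with $b>0$.*

The threshold for $a$ cannot be lowered when $\beta=(q+1)/2$ for an integer $q\ge2$. Let $V$ be independent of $Z$ and uniform on a product of $q$ circles, with the Euclidean metric of $\mathbb R^{2q}$. The eigenfunctions are trigonometric. The eigenvalue at frequency $\xi$ is proportional to an entry of the discrete half-Laplacian, so it is of order $|\xi|^{-q-1}$ (Slade, 2018). Thus $a=1+1/q=2\beta/(2\beta-1)$, and all coordinates have bounded Hölder norm of order $\beta$, so that $\ell=1$ suffices.

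Corollary 2 of ZYS requires smoothness above $5/2$ and depth $\ell_n=o(\log n)$. It takes $p$ to be a power of the sample size $n$ under polynomial decay, and of order $\log n$ under exponential decay. In the setting of Corollary 1, with $p$ growing, these requirements are incompatible for exponential decay and for every $a\ge5/4$. We do not exclude their variant with $\ell_n\le c\log n$, and their general validity theorems are unaffected.

**Remark 3.** Embedding the noise removes the obstruction at the population level. Suppose that $V=h(Z,U)$, where $h$ is $\lambda$-Lipschitz for the metric $d_Z(z,\tilde z)+|u-\tilde u|$. Let $\Phi_Z$ and $\Phi_U$ be the full Hilbert embeddings of the two summands. The map $(\Phi_Z(z),\Phi_U(u))\mapsto\Phi\{h(z,u)\}$ is $\sqrt\lambda$-Lipschitz, and Kirszbraun's theorem extends it to an exact generator with the same constant.

## 4 Conclusion

Every nonconstant embedded object imposes a trade-off between the accuracy of a generator and its Lipschitz constant in uniform or Gaussian noise. For uniform noise, we found the exact Wasserstein constant in general and the exact MMD exponents for regular distributions on a segment.

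We have not determined the MMD exponent for $q\ge2$, and we do not expect $3q+2$ to be sharp there. A finite-sample analysis of generators driven by embedded noise also remains open.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *For every $1$-Lipschitz $\varphi$ on $\mathsf V$, there is a $C^1$ function $F$ on $\ell^2$ such that, for all $a$ and $t$,*
$$
|F(a)-\varphi(t)|\le2\|a-\Phi(t)\|^2,\qquad\|\nabla F(a)\|\le4\|a-\Phi(t)\| .
$$

*Proof.* We use the extension theorem of Wells (1973) with zero prescribed gradients. It states that if $|f(a)-f(b)|\le(M/4)\|a-b\|^2$ on a subset of a Hilbert space, then $f$ has an extension whose gradient is $M$-Lipschitz and vanishes on that subset. Apply it to $\varphi\circ\Phi^{-1}$ with $M=4$. ∎

**Lemma 2.** *Let $S\subset\mathbb R^m$, $f:S\to\ell^2$ and $r:S\to[0,\infty)$ satisfy*
$$
\|f(u)-f(v)\|^2\le L^2|u-v|^2+r(u)^2+r(v)^2 .
$$
*Then some $L$-Lipschitz $g:\mathbb R^m\to\ell^2$ has $\|g-f\|\le r$ on $S$.*

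*Proof.* Let $(e_u)$ be the standard basis of $\ell^2(S)$. The map $(Lu,r(u)e_u)\mapsto f(u)$ is $1$-Lipschitz. By Kirszbraun's theorem it has a $1$-Lipschitz extension to $\mathbb R^m\oplus\ell^2(S)$. Let $g(u)$ be the value of this extension at $(Lu,0)$. ∎

Let $\zeta=\sqrt{2T}\,G$, where $T$ is standard exponential and independent of $G$. For $A\succeq0$, the vector $A^{1/2}\zeta$ has characteristic function $(1+\xi^\top A\xi)^{-1}$. Put
$$
J_N(A)=\tfrac12\,\mathbb E\,N(A^{1/2}\zeta)-\operatorname{tr}A .
$$

**Lemma 3.** *We have $\max_{A\succeq0}J_N(A)=[N]^2/16$. If $N$ is of negative type, $A$ is a maximizer and $X=A^{1/2}\zeta$, then for all $z$,*
$$
\mathbb EN(X)-\tfrac12\mathbb EN(X-X')=[N]^2/16,\qquad
\mathbb EN(z+X-X')-\mathbb EN(X-X')\le|z|^2 .
$$

*Proof.* Write $A=t^2\Sigma$ with $\operatorname{tr}\Sigma=1$. Since $\mathbb E\sqrt{2T}=\sqrt{\pi/2}$, the maximum over $\Sigma$ is $t[N]/2-t^2$. The optimal $t$ is $[N]/4$, which gives the first claim and $\mathbb EN(X)=[N]^2/4$.

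If $N$ is of negative type, then $e^{-N}$ is the characteristic function of a symmetric $1$-stable law. Its spectral representation gives $N(z)=\int|\langle z,\vartheta\rangle|\,\varsigma(d\vartheta)$ for a finite measure $\varsigma$ on the unit sphere.

The variable $Y=\langle X,\vartheta\rangle$ is Laplace with scale $b_\vartheta=(\vartheta^\top A\vartheta)^{1/2}$. Thus $\mathbb E|Y|=b_\vartheta$ and $\mathbb E|Y-Y'|=3b_\vartheta/2$, which proves the identity.

The density of $Y-Y'$ is even and at most $1/(4b_\vartheta)$, so $\mathbb E|x+Y-Y'|-\mathbb E|Y-Y'|\le x^2/(4b_\vartheta)$. Now divide $J_N(A+\delta zz^\top)-J_N(A)\le0$ by $\delta$ and let $\delta\downarrow0$. Monotone convergence gives
$$
\int\frac{\langle z,\vartheta\rangle^2}{4b_\vartheta}\,\varsigma(d\vartheta)\le|z|^2
$$
for all $z$. In particular $b_\vartheta>0$ almost everywhere, and the inequality follows. ∎

## Appendix B: Proof of Theorem 1

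For Lipschitz $f$, the inequality of Pisier (1986) states that $\mathbb E|f(G)-\mathbb Ef(G)|\le\sqrt{\pi/2}\,\mathbb E|\nabla f(G)|$. The normal distribution function is $(2\pi)^{-1/2}$-Lipschitz, so the same holds for $U$ with constant $1/2$.

Couple $U$ and $V$ so that $r=\|g(U)-\Phi(V)\|$ has $\mathbb Er^2=\varepsilon^2$. Take $F$ from Lemma 1 and $t=\mathbb EF\{g(U)\}$. Then
$$
\mathbb E|\varphi(V)-t|\le2\,\mathbb Er^2+\tfrac12\,\mathbb E\{4r\|Dg(U)\|_{\rm op}\}\le2\varepsilon^2+2\Lambda\varepsilon .
$$
The Gaussian case differs only in the constant.

For (ii), use $\lambda x\le L^2x^2+\lambda^2/(4L^2)$ and apply Lemma 2 to $\Phi\circ h$ with $r=\lambda/(\sqrt8L)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Lower bound

Suppose that $g_L$ is $L$-Lipschitz and that $L\,W_2\{g_L(U),\Phi(V)\}\to\kappa<\infty$ along a sequence $L\to\infty$. We show that $\mathcal I_m(V)\le4\kappa$, passing to subsequences freely.

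Choose Borel maps $h_L:Q\to\mathsf V$ such that $f_L=\Phi\circ h_L$ satisfies
$$
r_L:=\|g_L-f_L\|\le\operatorname{dist}\{g_L,\Phi(\mathsf V)\}+L^{-2}.
$$
Then $\limsup\int L^2r_L^2\le\kappa^2$, and $f_L(U)\to\Phi(V)$ in $W_2$.

*Step 1: a limiting generator.* For $\varphi$ and $F$ as in Lemma 1,
$$
|\nabla(F\circ g_L)|\le4Lr_L\ \text{ a.e.},\qquad|F\circ g_L-\varphi\circ h_L|\le2r_L^2 . \tag{3}
$$
Let $(t_i)$ be dense in $\mathsf V$ and take $\varphi=d(\cdot,t_i)$. The functions $F\circ g_L$ are bounded in $W^{1,1}(Q)$. By Rellich's theorem and a diagonal argument, $d(h_L,t_i)$ converges in $L^1$ for every $i$.

Given $\delta>0$, there is $k$ such that, for all large $L$, $\min_{i\le k}d(h_L,t_i)<\delta$ outside a set of measure $\delta$. Outside that set,
$$
d(h_L,h_{\tilde L})\le2\delta+\max_{i\le k}|d(h_L,t_i)-d(h_{\tilde L},t_i)| .
$$
So $(h_L)$ is Cauchy in measure, and we may assume that $h_L\to h$ and $r_L\to0$ almost everywhere. Then $h(U)\stackrel d=V$. Since the second moments converge, $f_L\to\Phi\circ h$ in $L^2$.

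Let $M$ be the Hardy–Littlewood maximal operator. Every Lipschitz function on $Q$ satisfies the standard estimate
$$
|f(u)-f(v)|\le C_m|u-v|\{M|\nabla f|(u)+M|\nabla f|(v)\}.
$$
Together with (3) for $\varphi=d\{\cdot,h_L(v)\}$, it gives
$$
d\{h_L(u),h_L(v)\}\le|u-v|\{\Gamma_L(u)+\Gamma_L(v)\}+2r_L(u)^2+2r_L(v)^2,
$$
where $\Gamma_L=4C_mM(Lr_L)$ is bounded in $L^2$. By Mazur's lemma, convex combinations of the tails of $(\Gamma_L)$ converge almost everywhere to some $\Gamma\in L^2$. Hence $h$ satisfies (1).

*Step 2: a local inequality.* Fix $A\succ0$ and a closed cube $B\subset Q$ with edges parallel to eigenvectors of $A$. Extend all maps from $B$ to periodic maps by reflection in its faces. Write $\operatorname{av}$ for the average over a period, and put
$$
\omega_L(z)=\operatorname{av}\|f_L(\cdot+z)-f_L\|^2=\operatorname{av}\,d\{h_L(\cdot+z),h_L\}.
$$
At frequency $\xi$, with $a=\xi^\top A\xi/L^4$, the Fourier coefficients satisfy
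$$
\|\hat g_L-\hat f_L\|^2+a\|\hat g_L\|^2\ge\frac a{1+a}\|\hat f_L\|^2 .
$$
Sum over $\xi$, and use the characteristic function of $X=A^{1/2}\zeta$ and the bound $\operatorname{tr}(Dg_LA\,Dg_L^*)\le L^2\operatorname{tr}A$. This yields
$$
\frac1{|B|}\int_BL^2r_L^2+\operatorname{tr}A\ge\tfrac12\,\mathbb E\{L^2\omega_L(X/L^2)\}. \tag{4}
$$

The functions $\omega_L$ converge uniformly to the corresponding continuous function $\omega$ for $h$. The triangle inequality for $d$ gives $\omega_L(kz)\le k\,\omega_L(z)$ for positive integers $k$. Taking $k=\lfloor\delta L^2\rfloor$, we get
$$
\liminf_L L^2\omega_L(z/L^2)\ge\omega(\delta z)/\delta\qquad\text{for all }\delta>0 .
$$

Since $X$ has a density, (2) at density points shows that $d\{h(u+\delta X),h(u)\}/\delta\to N_u(X)$ in probability as $\delta\to0$, for almost every $u\in B$. The law of $X$ is invariant under the reflections, so each reflected copy of $B$ contributes equally to $\mathbb E\,\omega(\delta X)$. Two applications of Fatou's lemma in (4) now give
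$$
\liminf_L\int_BL^2r_L^2\ge\int_BJ_{N_u}(A)\,du .
$$

*Step 3: optimizing over $A$.* Let $\nu$ be a weak limit of the measures $L^2r_L^2\,du$. Then $\nu(Q)\le\kappa^2$ and $\nu(B)\ge\int_BJ_{N_u}(A)\,du$. Differentiating along cubes, the absolutely continuous part of $\nu$ has density at least $J_{N_u}(A)$ almost everywhere. Take the supremum over a countable dense set of $A$. By Lemma 3, $\kappa^2\ge\int_Q[N_u]^2\,du/16$.

### C.2 Upper bound

Let $h$ be a Sobolev map with $h(U)\stackrel d=V$, and put $f=\Phi\circ h$. Fix a large $\lambda$ and a compact set $K\subset\{\Gamma\le\lambda\}$ of nearly full measure in that set. Let $\pi$ be a Borel nearest-point map from $\mathbb R^m$ onto $K$, and put $\bar f=f\circ\pi$.

For $u\in K$ we have $|\pi(v)-u|\le2|v-u|$, and at density points $|\pi(v)-v|=o(|v-u|)$. By (2), for almost every $u\in K$,
$$
L^2\|\bar f(u+z/L^2)-\bar f(u+\tilde z/L^2)\|^2\to N_u(z-\tilde z) \tag{5}
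$$
locally uniformly in $(z,\tilde z)$. By (1), the left side is at most $4\lambda(|z|+|\tilde z|)$, and $N_u(z)\le2\lambda|z|$.

Since $J_N(A)$ is jointly continuous and coercive in $A$, we can select maximizers $A_u$ of $J_{N_u}$ measurably. By the theorems of Egorov and Lusin, there is a compact $E\subset K$ on which (5) is uniform in $u$ and $A_u$ is continuous. We may arrange that $|\{\Gamma\le\lambda\}\setminus E|\le\lambda^{-3}$. Define
$$
\tilde f_L(u)=\mathbb E\,\bar f(u+A_u^{1/2}\zeta/L^2)\ \text{ on }E,\qquad\tilde f_L=f\ \text{ off }E .
$$

Independent square-integrable random vectors in a Hilbert space satisfy
$$
\|\mathbb EX-\mathbb EY\|^2=\mathbb E\|X-Y\|^2-\tfrac12\mathbb E\|X-X'\|^2-\tfrac12\mathbb E\|Y-Y'\|^2 .
$$
Combine this identity with (5), dominated convergence, the uniform continuity of $A_u$ and Lemma 3. Uniformly over $u,v\in E$, we obtain
$$
L^2\|\tilde f_L(u)-f(u)\|^2\to[N_u]^2/16, \tag{6}
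$$
$$
\|\tilde f_L(u)-\tilde f_L(v)\|^2\le L^2|u-v|^2+o(L^{-2})\quad\text{if }|u-v|\le6\lambda/L^2. \tag{7}
$$

By (6), $\|\tilde f_L-f\|\le\lambda/L$ for large $L$. So (1) gives, for all $u,v$ outside the null set,
$$
\|\tilde f_L(u)-\tilde f_L(v)\|^2\le\tfrac12L^2|u-v|^2+\frac{4\Gamma(u)^2+4\Gamma(v)^2+8\lambda^2}{L^2}. \tag{8}
$$
If $u,v\in E$ and $|u-v|>6\lambda/L^2$, the right side is at most $L^2|u-v|^2$.

By (7) and (8), Lemma 2 applies to $\tilde f_L$ with $r=o(1/L)$ on $E$ and $r^2=(4\Gamma^2+12\lambda^2)/L^2$ off $E$. Comparing the resulting generator with $f$ gives
$$
\limsup_LL^2w_m(L)^2\le\frac1{16}\int_Q[N_u]^2\,du+16\int_{\{\Gamma>\lambda\}}\Gamma^2+\frac{16}\lambda .
$$
Let $\lambda\to\infty$ and take the infimum over $h$. ∎

## Appendix D: Proof of Theorem 3

Any two embeddings differ by an isometry of their closed affine hulls, so we may choose a convenient one. In the lower bounds we allow generators to take values in a larger Hilbert space. In the upper bounds they stay in the closed affine hull.

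Expanding $e^{2\langle a,b\rangle}$ shows that, for symmetric tensors $B_j$, the function $e^{-\|a\|^2}\sum_{j\le4}\langle B_j,a^{\otimes j}\rangle$ has norm at most $C\sum_j\|B_j\|_{\rm HS}$ in the reproducing kernel Hilbert space. We call this its kernel norm. Its expectations under two laws differ by at most the kernel norm times their MMD.

### D.1 Proof of part (i) and Remark 2

Center the ball at the origin. Give $\Omega=S^{q-1}\times[-R,R]$ the multiple of the product measure for which
$$
\Phi(x)(\vartheta,b)=\operatorname{sign}(\langle\vartheta,x\rangle-b)
$$
satisfies $\|\Phi(x)-\Phi(\tilde x)\|^2=|x-\tilde x|$. Then $y(a)=\|a\|^2-|\Omega|$ vanishes on embedded objects.

Let $g$ be $L$-Lipschitz with MMD equal to $\Delta$, where we may assume $\Delta\le1$. Take any $\eta\in(0,1]$ with $\Delta\le\eta^{1+3q/2}$. It suffices to show that $\sigma^2\le CL^2\eta$.

Partition $\Omega$ into cells $I$ of diameter $O(\eta)$ and measure of order $\eta^q$. Let $s_I(a)=\langle a,1_I\rangle/|I|$, and let $P$ be the orthogonal projection onto the span of the $1_I$. Define
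$$
\rho(a)^2=\|a-Pa\|^2+\sum_I|I|(s_I^2-1)^2,\qquad F_1=e^{-y}(1+y-\rho^2).
$$
The function $y-\rho^2=\|Pa\|^2-|\Omega|-\sum_I|I|(s_I^2-1)^2$ is a sum of univariate polynomials in the orthonormal coordinates $|I|^{1/2}s_I$. Its quartic coefficients are $-|I|^{-1}$, so $F_1$ has kernel norm at most $C\eta^{-3q/2}$.

The function $\Phi(x)$ is constant on all cells except some of total measure $O(\eta)$. Hence $1-F_1\{\Phi(x)\}\le C\eta$. For an arbitrary $a$, treating $y\le1$ and $y>1$ separately gives
$$
1-F_1=\{1-e^{-y}(1+y)\}+e^{-y}\rho^2\ge c\min(\rho^2,1).
$$
It follows that
$$
\mathbb E\min[\rho\{g(U)\}^2,1]\le C\eta+C\Delta\eta^{-3q/2}\le C\eta. \tag{9}
$$

Let $v(\vartheta,b)=\vartheta_i$, so that $\langle v,\Phi(x)\rangle$ is a fixed positive multiple of $x_i$. Put $H(a)=\int_\Omega v\sin(\pi Pa/2)$. Both $|\cos(\pi s/2)|$ and $|\sin(\pi s/2)-s|$ are at most $C|s^2-1|$. Therefore
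$$
\|\nabla H\|\le C\min(\rho,1),\qquad|H(a)-\langle v,a\rangle|\le C\rho(a).
$$
Both noise distributions satisfy the Poincaré inequality $\operatorname{Var}f(U)\le\mathbb E|\nabla f(U)|^2$. With (9), it gives $\operatorname{Var}H\{g(U)\}\le CL^2\eta$.

Let $t=\mathbb EH\{g(U)\}$, so that $|t|\le|\Omega|$, and put $F_2(a)=e^{-y}(\langle v,a\rangle-t)^2$. This function is bounded and has bounded kernel norm. It also satisfies $F_2\le C\{(H-t)^2+\min(\rho^2,1)\}$. Thus
$$
c\operatorname{Var}V_i\le\mathbb EF_2\{\Phi(V)\}\le\mathbb EF_2\{g(U)\}+C\Delta\le CL^2\eta .
$$
Summing over $i$ proves (i).

For Remark 2, suppose that $g(U)$ has the law of the projection of $\Phi(V)$ onto its $p$-dimensional principal affine subspace. Then $\mathbb Ey\{g(U)\}=-\tau_p$, so $\mathbb Ee^{-y\{g(U)\}}\ge1+\tau_p$ and $\Delta\ge c\tau_p$. The squared Wasserstein error is at most $\tau_p$, so Theorem 1 gives $\tau_p\ge cL^{-2}$.

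### D.2 Lower bounds in part (ii)

Part (i) with $q=1$ covers $m\ge2$. For $m=1$, let $\Omega$ be the support of $V$ with measure $db/4$, and let $\Phi(x)=\operatorname{sign}(x-\cdot)$.

Split $\Omega$ into $2n$ equal intervals and take the span of their $2n$ Haar functions. For $v$ in this span, $\langle v,\Phi(x)\rangle$ is half the primitive of $v$, which is a sum of disjoint tents. The lower bound on the density gives $\mathbb E\langle v,\Phi(V)\rangle^2\ge c\|v\|^2/n^2$.

The map $\tilde g=e^{-y(g)/2}g$ is $CL$-Lipschitz. Let $P$ project onto an $n$-dimensional subspace of the span that is orthogonal to $\tilde g(1/n),\dots,\tilde g(n/n)$. Then $\|P\tilde g\|\le CL/n$ everywhere. The function $e^{-y}\|Pa\|^2$ has kernel norm at most $C\sqrt n$, so
$$
c/n-CL^2/n^2\le C\sqrt n\,\Delta .
$$
Taking $n$ to be a large multiple of $L^2$ gives $\Delta\ge cL^{-3}$.

### D.3 Upper bounds in part (ii)

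*Step 1: construction.* Let $x(\cdot)$ be the quantile function of $V$, which is bi-Lipschitz, and take $\Phi(t)=1_{[x(0),t]}\in L^2(\mathbb R)$. For large $n$, $\eta=1/n$ and $1\le k\le n$, write
$$
\Phi[x\{(k-1+\xi)\eta\}]=\mu_k+R_k(\xi),\qquad\xi\in[0,1],\qquad\int_0^1R_k=0 .
$$
Then $\|R_k(\xi)-R_k(\tilde\xi)\|^2\le C\eta|\xi-\tilde\xi|$. Let $\tilde R_k$ be the piecewise linear interpolant of $R_k$ with mesh $\eta^2$, minus its mean. It is $C\eta^{-1/2}$-Lipschitz and lies within $C\eta^{3/2}$ of $R_k$.

Set $\mu_0=\mu_1$ and $\mu_{n+1}=\mu_n$, and put $c_k=(\mu_k+\mu_{k+1})/2$ and $v_k=(\mu_{k+1}-\mu_k)/2$. For $0<k<n$, the function $2v_k$ is, in the quantile variable, a tent of height one and width $2\eta$. Hence $\|v_k\|^2\asymp\eta$.

We need two scalar profiles on $[0,1]$.

- For $\tau\in[2/3,K]$, with $K$ a large constant, let $\alpha_\tau(s)$ be $\min(2s,1)$ plus the nonnegative multiple of a tent on $[0,1/2]$ that makes $\int\alpha_\tau^2=\tau$.
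- If $m=1$, let $\gamma=0$. If $m\ge2$, let $\gamma$ be Lipschitz, vanish outside $(1/2,1)$ and satisfy $\int\gamma^2=\int\gamma^3=1$.

Such a $\gamma$ exists. A nonnegative candidate with $\int\gamma^2=1$ has $\int\gamma^3\ge\sqrt2$, and it can be joined to its negative through candidates of unit norm.

For $u_1=(k+t/2)\eta\in[0,1]$ with $|t|\le1$, define
$$
g(u)=c_k\pm\alpha_{\tau_k}(|t|)\,v_k+\gamma(|t|)\,\tilde R_{k_\pm}(u_2).
$$
Here $\pm$ is the sign of $t$, $k_-=k$ and $k_+=k+1$. The last term is absent if $m=1$, and the parameters $\tau_k$ are chosen below. The pieces agree at $t=0$ and $t=\pm1$, so $g$ is $C\sqrt n$-Lipschitz.

*Step 2: local errors.* On the $k$th block of $u_1$, put $Y=g(U)-c_k$ and $Y^0=\pm v_k+R_{k_\pm}(\xi)$, where $\xi$ is uniform and independent of $u_1$. Mixing the laws of $c_k+Y^0$ over the blocks gives exactly the law of $\Phi(V)$. With $e_k=\mathbb E\psi(c_k+Y)-\mathbb E\psi(c_k+Y^0)$, the MMD is therefore
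$$
\Big\|\eta\sum_{0<k<n}e_k+\frac\eta2(e_0+e_n)\Big\|. \tag{10}
$$
Both $Y$ and $Y^0$ have mean zero and norm $O(\eta^{1/2})$, and $\psi$ has bounded derivatives of every order. So $\|e_k\|=O(\eta)$.

For $m\ge2$, expand $\psi$ to third order at $c_k$. The remainder, and the effect of replacing $\tilde R$ by $R$, are $O(\eta^2)$. Terms linear in $R$ have mean zero, and odd powers of $\pm v_k$ alone cancel. The remaining terms carry the factors $\int\alpha_{\tau_k}^2=\tau_k$ and $\int\gamma^2=\int\alpha_{\tau_k}\gamma^2=\int\gamma^3=1$. Hence
$$
e_k=\tfrac12(\tau_k-1)D^2\psi(c_k)[v_k,v_k]+O(\eta^2). \tag{11}
$$

*Step 3: orthogonality.* For $0<k<n$, let $z_k=\Phi[x\{(k+1)\eta\}]$. Expanding the exponential gives
$$
\langle e_k,\psi(z_k)\rangle=(1-\tau_k)\|v_k\|^2+1_{\{m=1\}}\,\mathbb E\|R_{k_\pm}\|^2+O(\eta^2).
$$
The left side is continuous in $\tau_k$. If $K$ and then $n$ are large, it is positive at $2/3$ and negative at $K$. Choose $\tau_k$ to be a zero. For $m\ge2$ this forces $\tau_k=1+O(\eta)$, so (11) gives $\|e_k\|=O(\eta^2)$. The same bound holds for $k\in\{0,n\}$, where $v_k=0$.

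Let $a$ be a true or generated point of block $k$, and let $b$ be one of block $l\ge k+2$. The functions $a-z_k$ and $b-z_k$ are supported on opposite sides of $x\{(k+1)\eta\}$. So $\|a-b\|^2=\|a-z_k\|^2+\|b-z_k\|^2$, the kernel factorizes, and
$$
\langle e_k,e_l\rangle=\langle e_k,\psi(z_k)\rangle\,\langle\psi(z_k),e_l\rangle=0 .
$$
Thus (10) is at most $C\eta^{1/2}\max_k\|e_k\|$. This is $O(\eta^{3/2})$ for $m=1$ and $O(\eta^{5/2})$ for $m\ge2$. Taking $n=\lfloor cL^2\rfloor$ proves the upper bounds for large $L$, and they are trivial for bounded $L$. ∎

## Appendix E: Proof of Corollary 1

Distances to a countable dense set separate points. So for some $\varphi=d(\cdot,t)$, the variable $\varphi(V)$ is not a function of $Z$, and $s_0=\inf_f\mathbb E|\varphi(V)-f(Z)|$ is positive.

Work in principal coordinates and pad $g_0$ with zeros. Given $W$, its squared Wasserstein error is at most the conditional mean of the squared norm of the discarded coordinates. This bound has expectation $\tau_p$. Apply Theorem 1 conditionally, average, and use the Cauchy–Schwarz inequality:
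$$
s_0\le2\{\tau_p\,\mathbb E\|D_ug_0\|_{\rm op}^2\}^{1/2}+2\tau_p .
$$
Part (i) follows once $\tau_p\le s_0/4$.

For (ii), each coordinate $g_{0,j}$ depends on at most $(t^*)^\ell$ inputs. On every coordinate line, its Hölder norm of order $\beta$ is at most $M=C^\ell$. To see this, suppose that after a dilation of the argument the inner functions have all derivatives of positive order, and the top Hölder seminorm, bounded by one. The chain rule bounds those of the next layer by a constant, and a further dilation by a constant factor restores the bound one.

If $f$ has Hölder norm at most $M$ on $[0,1]$, then for $0<\delta\le1$,
$$
\|\dot f\|_{L^2}\le C\big(\delta^{-1}\|f\|_{L^2}+M\delta^{\beta-1}\big).
$$
This follows by comparing $f$ with its Taylor polynomials on intervals of length about $\delta$. Apply it along each noise coordinate on which $g_{0,j}$ depends, then square and integrate over the other variables. Since $\mathbb Eg_{0,j}^2=\theta_j\le M^2$, the choice $\delta=(\theta_j/M^2)^{1/(2\beta)}$ gives
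$$
\mathbb E|\nabla_ug_{0,j}|^2\le C^\ell\,\theta_j^{1-1/\beta}.
$$
Summing over $j\le p$ and using (i) proves the inequality in (ii).

Under polynomial decay, $\tau_p\sum_{j\le p}\theta_j^{1-1/\beta}\le C(p^{1-a}\log p+p^{2-2a+a/\beta})$, which decays polynomially when $a>2\beta/(2\beta-1)$. Under exponential decay it is $O(e^{-bp})$. The bounds on $\ell$ follow. ∎
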